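# An Order Barrier for Ergodic Approximation of the Langevin Equation: Implicit Methods and Convex Potentials

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mattingly, Stuart and Higham proved that a backward Euler discretization of the Langevin equation is geometrically ergodic at small time-steps, provided the force is coercive and one-sided Lipschitz. We show that the order of the method in this result cannot be raised. The methods considered are one-step schemes with Gaussian noise which combine linearly $s$ evaluations of the force at fixed nodes, implicit equations being solved by the nearest root. They include Runge–Kutta, Nyström and splitting methods. Each has a coefficient $D$ of numerical dissipation, which vanishes if the weak order exceeds one, and a constant $\Lambda\ge 1/(2s)$ determined by its nodes.

In every dimension $d\ge2$ we construct a single smooth, strongly convex potential for which every such method with $D<\Lambda$ has no invariant probability measure, at every sufficiently small time-step. The Hessian of this potential may grow arbitrarily slowly, and its higher derivatives are bounded. The barrier is sharp: for every spacing of the nodes there is a method with $D=\Lambda$ which is geometrically ergodic under the hypotheses of Mattingly, Stuart and Higham. For the $\theta$-method the exact threshold is $\theta=3/4$.

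**Key Words:** Geometric Ergodicity, Langevin Equation, Order Barrier, Implicit Runge–Kutta Methods, Numerical Dissipation, Degenerate Noise.

## 1 Introduction

Our aim is to find out how accurate a discretization of the Langevin equation can be if it is to remain ergodic when the force is not globally Lipschitz. Explicit methods may be transient for such problems [15, 16]. The remedy of Mattingly, Stuart and Higham [15, Corollary 8.2] is the split-step backward Euler method, which is geometrically ergodic whenever the force is coercive and one-sided Lipschitz. Backward Euler methods for this equation are analysed further in [13, 21], and other ergodic schemes for superquadratic potentials are constructed in [3, 4]. Since backward Euler is only first order accurate, one would like to replace it by the implicit midpoint rule, or by a Gauss or Radau method. We prove that this is impossible, even for strongly convex potentials, and we determine exactly how much first order dissipation must be kept.

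Section 2 describes a family of one-step methods and attaches two numbers to each. The first, $D$, measures numerical dissipation: on a harmonic oscillator of stiffness $k$, a method with time-step $h$ adds about $Dkh$ to the friction. The second, $\Lambda$, is half the sum of the squared gaps between the times, in units of $h$, at which the force is sampled. With $s$ stages, $\Lambda\ge1/(2s)$.

Section 3 contains the main result, Theorem 3.1. In each dimension $d\ge2$ there is one strongly convex potential for which all methods of the family with $D<\Lambda$ fail to have an invariant probability measure, at all sufficiently small time-steps. The potential does not depend on the method, the time-step, the friction or the noise. The result covers every member of the family of weak order greater than one. For bounded Hessians, ergodicity at small time-steps is known for many methods with $D<\Lambda$; see [15, section 7] and [7]. Theorem 3.1 shows that no unbounded growth of the Hessian, however slow, can be allowed in those results.

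Classical stability theory does not predict this barrier. There are unconditionally stable methods of every even order for linear oscillators [9], and algebraically stable Runge–Kutta methods of high order preserve quadratic dissipativity [11]. Spijker's first order barrier [20] concerns a different requirement, contractivity in arbitrary norms at all time-steps. Inertia is also essential. For the overdamped equation, the implicit midpoint rule is geometrically ergodic at every time-step for convex, dissipative potentials with polynomially bounded gradient [6, Theorem 4.1], and our potential can be chosen in that class.

Sections 4 and 5 contain the construction. We build a convex potential whose force, as sampled by the method, lags behind the position of the particle and drives it along an outward spiral. The closest earlier work is that of Bou-Rabee [2]. He transfers the cycles of the heavy-ball method found in [8, 14] to the six Strang splittings of the Langevin equation, and obtains lower bounds on mixing times; Sharma [19] treats other samplers of heavy-ball form. In those papers the schemes are explicit, the potential is fitted to the time-step, and the conclusion is slow convergence. We take from [2, 8] the use of rotating planar orbits, and from [2] the use of dilation to weaken the noise.

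Convex interpolation is used against Runge–Kutta methods in [17], and related destabilizing nonlinearities appear in control theory [18, 22]. For equally spaced nodes, the lag that we exploit is the one in Asplund's observation [1] that a planar rotation is $n$-cyclically monotone when its angle is at most $\pi/n$.

Section 6 shows that the barrier is attained. Under the hypotheses of [15], the $\theta$-method is geometrically ergodic at small time-steps for $3/4\le\theta\le1$. For every spacing of the nodes the same is true of a method with $D=\Lambda$.

## 2 The Langevin Equation and Its Discretization

### 2.1 The Equation

Let $\gamma>0$, let $\sigma\in\mathbb R^{d\times d}$ be invertible and let $W$ be a standard Brownian motion in $\mathbb R^d$. We study

$$dq=p\,dt,\qquad dp=-\gamma p\,dt-\nabla F(q)\,dt+\sigma\,dW. \tag{2.1}$$

The drift is denoted by $Y(q,p)=(p,-\gamma p-\nabla F(q))$. For a tuple of vectors or numbers, $|\cdot|$ is the largest Euclidean norm of an entry.

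**Condition 2.1** *The function $F\ge0$ is smooth, and there are $\alpha,\beta,\kappa>0$ such that, for all $q$,*

(i) $\langle\nabla F(q),q\rangle\ge\beta\,(F(q)+|q|^2)-\alpha$;

(ii) $\nabla^2F(q)\ge-\kappa I$.

Up to the naming of constants, these are Condition 3.1 and hypothesis (8.1) of [15]. They imply geometric ergodicity of (2.1) and, for small time-steps, of its split-step backward Euler approximation [15, Theorem 3.2 and Corollary 8.2].

### 2.2 The Methods

We consider Markov chains $X_n=(Q_n,P_n)$ with time-step $h$, of the form

$$\begin{aligned}
y_j&=Q_n+hc_jP_n-h^2\sum_{l=1}^s a_{jl}\nabla F(y_l)+\xi_n^j,\qquad j=1,\dots,s,\\
Q_{n+1}&=Q_n+hu_1P_n-h^2\sum_{l=1}^s\bar b_l\nabla F(y_l)+\xi_n^{s+1},\\
P_{n+1}&=u_2P_n-h\sum_{l=1}^s b_l\nabla F(y_l)+h^{-1}\xi_n^0 .
\end{aligned}\tag{2.2}$$

The real coefficients form the *tableau* $\mathcal T(h)=(u_1,u_2,c,a,\bar b,b)$. They may depend on $h$ and $\gamma$, and may have any sign. A tableau is *consistent* if $u_1=u_2=\sum_l b_l=1$.

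**Condition 2.2** *The tableau and the law of the noise do not depend on $F$, and the following hold.*

(i) *As $h\to0$, $\mathcal T(h)$ converges to a consistent tableau $\mathcal T(0)$.*

(ii) *The vectors $\xi_n=(\xi_n^0,\dots,\xi_n^{s+1})$ are i.i.d. centred Gaussians, possibly degenerate. For some $K\ge1$ and all small $h$,*

$$\operatorname{Cov}(\xi_n^0)\ge K^{-1}h^3I,\qquad \mathbb E|\xi_n^j|^2\le Kh^3\quad(0\le j\le s+1). \tag{2.3}$$

(iii) *$X_{n+1}$ is a fixed measurable function of $(X_n,\xi_n)$. Whenever the equations for the $y_j$ are solvable, it is computed from a solution which minimizes $\max_j|y_j-Q_n|$.*

Part (ii) says that the noise has its natural size. Part (iii) is no restriction when the stages are unique. Otherwise it is the nearest root convention, which is also used in the experiments of [15].

Given a consistent tableau, list the distinct numbers $n+c_j$, for $n\in\mathbb Z$ and $1\le j\le s$, as an increasing sequence $(\tau_k)_{k\in\mathbb Z}$. Then $\tau_{k+m}=\tau_k+1$ for some $m\le s$. The *gaps* are $\Delta_k=\tau_{k+1}-\tau_k$. Define

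$$D=\sum_{l=1}^s(\bar b_l+b_lc_l)-1,\qquad \Lambda=\frac12\sum_{k=1}^m\Delta_k^2 . \tag{2.4}$$

The $m$ gaps sum to one, so $\Lambda\ge 1/(2s)$. For a method, $D$ and $\Lambda$ are those of $\mathcal T(0)$.

To interpret $D$, take $F(q)=\frac k2|q|^2$. In each coordinate the mean of $X_n$ is advanced by a $2\times2$ matrix $M_k(h)$, and (2.2) gives

$$\det M_k(h)=u_2(h)-Dkh^2+o(h^2). \tag{2.5}$$

For (2.1) the corresponding determinant is $e^{-\gamma h}$.

**Example** (Order greater than one.) Suppose that for $k=1,2$ and every initial point, the error in the mean at time $nh=1$ is $o(h)$. This holds for any method of weak order greater than one. Then $n\log\det M_k(h)=-\gamma+o(h)$, so $\det M_1-\det M_2=o(h^2)$. By (2.5), $D=0$. □

**Example** (Splitting.) A splitting method composes the exact flows of the transport, force and Ornstein–Uhlenbeck parts of (2.1), the first and third possibly merged. BAOAB, OBABO and UBU are of this type and satisfy Condition 2.2. The determinant in (2.5) does not depend on $k$, so $D=0$. □

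**Example** (Runge–Kutta.) Let $\sum_l b_l=1$, let $\Delta W_n$ be the Brownian increment, and consider

$$Z_j=X_n+h\sum_lA_{jl}Y(Z_l)+(0,\sigma\Delta W_{n,j}),\qquad X_{n+1}=X_n+h\sum_lb_lY(Z_l)+(0,\sigma\Delta W_n).$$

Here the $\Delta W_{n,j}$ are centred, jointly Gaussian with $\Delta W_n$, and of variance $O(h)$; they may be zero. The stage momenta can be eliminated by inverting $I+\gamma hA$. This gives (2.2), with limiting coefficients $c=A\mathbf 1$, $a=A^2$, $\bar b=A^Tb$ and $b$. Hence $D=2b^Tc-1$.

A special case is the split-step *$\theta$-method*

$$Z=X_n+\theta hY(Z),\qquad X_{n+1}=X_n+hY(Z)+(0,\sigma\Delta W_n), \tag{2.6}$$

for which $D=2\theta-1$ and $\Lambda=1/2$. The method of [15] is $\theta=1$, and the implicit midpoint rule is $\theta=1/2$. □

## 3 The Barrier

**Theorem 3.1** *Let $d\ge2$ and let $\omega:[0,\infty)\to[1,\infty)$ be non-decreasing and unbounded. There is a smooth $F:\mathbb R^d\to[0,\infty)$, with $F(0)=0$, with bounded derivatives of each order $j\ge3$, and with*

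$$I\le\nabla^2F(q)\le\omega(|q|)\,I\qquad\forall q\in\mathbb R^d,$$

*which has the following property. For every method satisfying Condition 2.2 with $D<\Lambda$ there is $h_0>0$ such that, for every $h\in(0,h_0)$, the chain (2.2) has no invariant probability measure.*

Strong convexity gives $\langle\nabla F(q),q\rangle\ge F(q)+\frac12|q|^2$. Thus $F$ satisfies Condition 2.1, and (2.1) is geometrically ergodic for all $\gamma$ and $\sigma$. The examples of section 2 give the following.

**Corollary 3.2** *For the potential of Theorem 3.1, a method satisfying Condition 2.2 has no invariant probability measure at any sufficiently small time-step if it is*

(i) *of weak order greater than one; or*

(ii) *a splitting method in the sense of section 2; or*

(iii) *an $s$-stage Runge–Kutta method with $b^Tc<\frac12+\frac1{4s}$; or*

(iv) *the $\theta$-method with $\theta<3/4$.*

The theorem rests on the next lemma, which is proved in sections 4 and 5. It supplies a potential which keeps the chain away from the origin for $T$ steps, with a probability bounded below independently of $T$.

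**Lemma 3.3** *Let $d\ge2$, let $\mathcal T_*$ be a consistent tableau with $D<\Lambda$, and let $K\ge1$. There exist $\varepsilon\in(0,1)$ and, for each $T\in\mathbb N$, a radius $R_T$ and a smooth convex function $G_T:\mathbb R^d\to[0,\infty)$ with the following properties.*

(i) *$G_T(y)=0$ for $|y|\le1/4$, $\nabla G_T$ is bounded, and $\sup_T\|\nabla^jG_T\|_\infty<\infty$ for each $j\ge2$.*

(ii) *Fix $h$, a tableau with $|\mathcal T(h)-\mathcal T_*|<\varepsilon$, a centred Gaussian law satisfying (2.3), and a ball $\mathcal C\subset\mathbb R^{2d}$. There is a constant $C_*$ such that, for all $r\ge C_*$, all $T$, and all smooth $F$ with*

$$|h^2\nabla F(y)-r\nabla G_T(y/r)|\le\varepsilon(r+|y|)\quad\text{for }|y|\le rR_T, \tag{3.1}$$

*any chain given by (2.2) and Condition 2.2(iii) satisfies*

$$\mathbb P\big(|Q_n|\ge r/2\text{ for }2\le n\le T\ \big|\ X_0=x\big)\ge e^{-C_*r^2}\qquad\forall x\in\mathcal C. \tag{3.2}$$

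**Proof (Theorem 3.1)** *Construction of $F$.* Fix integers $s,K\ge1$. The consistent $s$-stage tableaux with $D<\Lambda$ are covered by the open balls centred at such tableaux $\mathcal T_*$, with the radii $\varepsilon(\mathcal T_*,K)$ of Lemma 3.3. Select a countable subcover.

Doing this for all $s$ and $K$, we obtain countably many triples $(\mathcal T_*,K,h_*)$, in which $\mathcal T_*$ is a centre selected for $K$ and $h_*$ is a positive rational. Let $(\mathcal T_k,K_k,h_k)_{k\ge1}$ be a sequence in which each triple occurs infinitely often. Write $G^k_T$ and $R^k_T$ for the corresponding objects of Lemma 3.3, and set

$$U_k(q)=h_k^{-2}r_k^2\,G^k_{T_k}(q/r_k),\qquad T_k=2\lceil e^{r_k^3}\rceil,\qquad L_k=h_k^{-2}\sup_T\|\nabla^2G_T^k\|_\infty .$$

The radii $r_k\ge k$ are chosen one after another, so large that

(a) $\omega(r_k/4)\ge1+L_1+\dots+L_k$;

(b) $\|\nabla^jU_k\|_\infty\le2^{-k}$ for $3\le j\le k$;

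(c) $r_k\ge k\sum_{l<k}\|\nabla U_l\|_\infty$, and $r_k>4r_lR^l_{T_l}$ for all $l<k$.

Requirement (b) can be met because Lemma 3.3(i) gives $\|\nabla^jU_k\|_\infty=O(r_k^{2-j})$, whatever the value of $T_k$. Define

$$F(q)=\tfrac12|q|^2+\sum_{k\ge1}U_k(q).$$

Each $U_k$ is convex, has Hessian at most $L_kI$, and vanishes for $|q|\le r_k/4$. The sum is therefore locally finite, and (a) and (b) give the stated bounds on the derivatives of $F$.

*Verification of (3.1).* Take a method with $D<\Lambda$ and an integer $K$ as in Condition 2.2. Choose a centre $\mathcal T_*$ selected for $K$ with $|\mathcal T(0)-\mathcal T_*|<\varepsilon=\varepsilon(\mathcal T_*,K)$. Choose $h_0$ so that, for $h<h_0$, we have (2.3), $|\mathcal T(h)-\mathcal T_*|<\varepsilon$ and $h^2\le\varepsilon/2$. Fix such an $h$, and pick a rational $h_*>0$ with

$$|h^2/h_*^2-1|\ \sup_T\|\nabla^2G_T\|_\infty\le\varepsilon/2 .$$

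Let $k$ be one of the infinitely many indices carrying the triple $(\mathcal T_*,K,h_*)$. By (c), the terms $U_l$ with $l>k$ vanish for $|y|\le r_kR_{T_k}$. On this ball, using (c) again,

$$|h^2\nabla F(y)-r_k\nabla G_{T_k}(y/r_k)|\le h^2|y|+\tfrac\varepsilon2|y|+h^2r_k/k\le\varepsilon(r_k+|y|).$$

*Conclusion.* Suppose that $\pi$ is an invariant probability measure, and let $\mathcal C$ be a ball with $\pi(\mathcal C)>0$. Start the chain from $\pi$. The events

$$\{X_{2j}\in\mathcal C,\ X_{2j+n}\notin\mathcal C\text{ for }2\le n\le T_k\},\qquad 0\le j<T_k/2,$$

are disjoint. For large $k$ as above, (3.2) shows that each has probability at least $\pi(\mathcal C)e^{-C_*r_k^2}$, with $C_*$ independent of $k$. Hence

$$1\ge\pi(\mathcal C)\exp(r_k^3-C_*r_k^2).$$

This is false for large $k$. □

## 4 Spiral Orbits

Fix a consistent tableau $\mathcal T_*=(1,1,c,a,\bar b,b)$ with $D<\Lambda$, and fix $K\ge1$. We identify the first two coordinates of $\mathbb R^d$ with $\mathbb C$. Choose $\delta$, and define $\rho>0$, by

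$$\max\{D,\ \Lambda-\min_k\Delta_k\}<\delta<\Lambda,\qquad \rho=\tfrac12(\delta-D). \tag{4.1}$$

The number $\delta$ will be the lag of the force behind the position, in units of the time-step. We shall see that $\delta<\Lambda$ makes this lag compatible with convexity, while $\delta>D$ makes the orbit grow.

For a large integer $N$ put

$$\phi=2\pi/N,\qquad\lambda=\mathrm i\phi+\rho\phi^2,\qquad z=e^\lambda,\qquad w_k=e^{\lambda\tau_k}.$$

In this section the constants in $O(\cdot)$ do not depend on $N$, $k$ or $T$. By (2.4), the numbers $2\Lambda\Delta_k-\Delta_k^2$ sum to zero over a period. Hence there is an $m$-periodic sequence $\mu_k\ge0$, independent of $N$, with

$$\mu_{k+1}-\mu_k=2\Lambda\Delta_k-\Delta_k^2 . \tag{4.2}$$

Define affine functions and discs in $\mathbb C$ by

$$\ell_k(y)=\langle w_k,y\rangle-\tfrac12|w_k|^2(1+\phi^2\mu_k),\qquad \mathcal D_k(t)=\{w_k(1+\phi\zeta):|\zeta-\mathrm i\delta|\le t\}.$$

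### 4.1 The Potential

**Lemma 4.1** *There is $\vartheta\in(0,1/4)$ such that, for all large $N$ and all $k,k'\in\mathbb Z$, we have $\ell_k\ge\max\{0,\ell_{k'}\}$ on $\mathcal D_k(4\vartheta)$.*

**Proof** Let $y=w_k(1+\phi\zeta)$ with $|\zeta-\mathrm i\delta|\le1$. Then $\ell_k(y)=|w_k|^2(\frac12+O(\phi))>0$. Let $k'\ne k$ and write $w_{k'}=w_k(1+\phi\zeta')$. Since $2\ell_k(y)=|y|^2-|y-w_k|^2-\phi^2|w_k|^2\mu_k$, we have

$$\frac{2(\ell_k(y)-\ell_{k'}(y))}{\phi^2|w_k|^2}=|\zeta-\zeta'|^2+|1+\phi\zeta'|^2\mu_{k'}-|\zeta|^2-\mu_k. \tag{4.3}$$

This is positive if $|\zeta'|>2(|\delta|+1)+\max_l\sqrt{\mu_l}$. We may therefore assume that $\zeta'=O(1)$.

In that case $\lambda(\tau_{k'}-\tau_k)=2\pi\mathrm i\nu+O(\phi)$ for some integer $\nu$. Put $k''=k'-\nu Nm$ and $t=\tau_{k''}-\tau_k$. Then $\tau_{k'}-\tau_k=\nu N+t$, and

$$\lambda(\tau_{k'}-\tau_k)-2\pi\mathrm i\nu=\phi\,(2\pi\rho\nu+\mathrm it+\rho\phi t).$$

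The imaginary part gives $t=O(1)$, and then the real part gives $\nu=O(1)$. Thus $\zeta'=2\pi\rho\nu+\mathrm it+O(\phi)$, and (4.3) equals

$$|\zeta-2\pi\rho\nu-\mathrm it|^2+\mu_{k''}-|\zeta|^2-\mu_k+O(\phi).$$

By periodicity, the leading term belongs to a finite family of affine functions of $\zeta$ which does not depend on $N$. It suffices to show that each of them is strictly positive at $\zeta=\mathrm i\delta$.

The value at that point is $(2\pi\rho\nu)^2+\Pi_{k''}-\Pi_k$, where $\Pi_l=(\tau_k+\delta-\tau_l)^2+\mu_l$. By (4.2),

$$\Pi_{l+1}-\Pi_l=2\Delta_l\,(\tau_l-\tau_k+\Lambda-\delta).$$

By (4.1) this is positive for $l\ge k$ and negative for $l<k$. So $\Pi_l$ has its unique minimum at $l=k$. As $(\nu,k'')\ne(0,k)$, the value is positive. □

**Lemma 4.2** *For all large $N$ there are smooth convex functions $G_T\ge0$ on $\mathbb C$ which satisfy Lemma 3.3(i) and $\|\nabla^2G_T\|_\infty=O(\phi)$, and for which*

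$$\nabla G_T=\phi^2w_k\ \text{ on }\mathcal D_k(2\vartheta)\qquad\text{whenever }\tau_k=n+c_j,\ \ 0\le n\le T,\ \ 1\le j\le s. \tag{4.4}$$

**Proof** Let $I_T$ be the finite set of indices $k$ in (4.4), and let

$$g=\phi^2\max\{0,\ \max_{k\in I_T}\ell_k\}.$$

This function is convex and Lipschitz. If $\ell_k(y)\ge0$ then $|w_k|\le2|y|$. Hence $|\nabla g(y)|\le2\phi^2|y|$ almost everywhere. For large $N$ we have $|w_k|>3/4$ on $I_T$, and so $g(y)=0$ for $|y|\le3/8$.

Let $\psi_0$ be a smooth radial probability density supported in the unit disc. Put $\epsilon=\vartheta\phi\le1/2$ and $\psi(u)=\epsilon^{-2}\psi_0((u-1)/\epsilon)$. Define

$$G_T(y)=\int_{\mathbb C}g(uy)\,\psi(u)\,du .$$

Then $G_T$ is non-negative, convex and Lipschitz, and it vanishes for $|y|\le1/4$. For $y\ne0$, the substitution $x=uy$ gives

$$\nabla G_T(y)=\int_{\mathbb C}\nabla g(x)\,\overline{(x/y)}\;\psi(x/y)\,|y|^{-2}\,dx .$$

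The kernel is smooth and vanishes unless $|x-y|\le\epsilon|y|$. Its $y$-derivatives of order $j-1$ are $O((\epsilon|y|)^{-1-j})$. Thus $G_T$ is smooth, and

$$\|\nabla^jG_T(y)\|\le C_j\,\phi^2|y|\,(\epsilon|y|)^{1-j}.$$

For $j=2$ this is $O(\phi)$. For every $j\ge2$ it is bounded on $|y|\ge1/4$, uniformly in $T$.

If $y\in\mathcal D_k(2\vartheta)$ and $\psi(u)\ne0$, then $|uy-y|\le2\vartheta\phi|w_k|$, so $uy\in\mathcal D_k(4\vartheta)$. For $k\in I_T$, Lemma 4.1 gives $g(uy)=\phi^2\ell_k(uy)$. Since $\psi$ has mean $1$, we obtain $G_T(y)=\phi^2\ell_k(y)$, which proves (4.4). □

We extend $G_T$ to $\mathbb R^d$ as a function of the first two coordinates. Part (i) of Lemma 3.3 continues to hold.

### 4.2 The Limiting Dynamics

For $x=(q,v)\in\mathbb R^{2d}$ and $\xi=(\xi^0,\dots,\xi^{s+1})$, define $\Phi(x,\xi)$ by

$$\begin{aligned}
y_j&=q+c_jv-\sum_la_{jl}\nabla G_T(y_l)+\xi^j,\\
\Phi(x,\xi)&=\Big(q+v-\sum_l\bar b_l\nabla G_T(y_l)+\xi^{s+1},\ \ v-\sum_lb_l\nabla G_T(y_l)+\xi^0\Big).
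\end{aligned}\tag{4.5}$$

For large $N$, the first line is a fixed point equation for a map with Lipschitz constant at most $1/2$. So $\Phi$ is well defined. Writing $S(q,v)=(q+v,v)$, we have

$$\Phi(x,\xi)=Sx+(\xi^{s+1},\xi^0)+E(x,\xi),\qquad E(0,0)=0,\qquad\operatorname{Lip}(E)=O(\phi). \tag{4.6}$$

The next lemma gives a growing orbit of $\Phi$, and shows that noise can steer the origin onto it.

**Lemma 4.3** *Let $N$ be sufficiently large. There are $\hat x=(\hat q,\hat v)\in\mathbb C^2$ with $|\hat q|\ge3/4$, and $\chi\in(0,1/4)$, such that the following hold for all $T$, with $x_n^*=z^n\hat x$.*

(i) *If $0\le n\le T$ and $|x-x_n^*|\le\chi|z|^n$, then $\Phi(x,0)=x_{n+1}^*+S(x-x_n^*)$.*

(ii) *Let $B=(B^0,\dots,B^{s+1})$ be $d\times d$ matrices with $B^0=I$ and $\|B^j\|\le K^2$. There are $\xi_0^*,\xi_1^*$ in the range of $u\mapsto Bu$, bounded independently of $T$ and $B$, with $\Phi(\Phi(0,\xi_0^*),\xi_1^*)=\hat x$.*

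**Proof** (i) Define $\hat v$ and $\hat q$ by

$$(z-1)\hat v=-\phi^2\sum_lb_le^{\lambda c_l},\qquad(z-1)\hat q=\hat v-\phi^2\sum_l\bar b_le^{\lambda c_l}.$$

These equations say that $x_n^*$ is mapped to $x_{n+1}^*$ when $\xi=0$ and the stage forces equal $\phi^2e^{\lambda(n+c_l)}$. We check that $G_T$ produces these forces.

Note that $(z-1)^2=\lambda^2(1+\lambda+O(\phi^2))$ and $-\phi^2/\lambda^2=1+2\mathrm i\rho\phi+O(\phi^2)$. Hence $\hat v=\mathrm i\phi+O(\phi^2)$ and

$$\hat q=-\frac{\phi^2}{(z-1)^2}\sum_l\big[b_l+(z-1)\bar b_l\big]e^{\lambda c_l}=-\frac{\phi^2}{\lambda^2}\big(1+D\lambda+O(\phi^2)\big)=1+\mathrm i\delta\phi+O(\phi^2),$$

because $D+2\rho=\delta$. It follows that

$$\hat y_j:=\hat q+c_j\hat v-\phi^2\sum_la_{jl}e^{\lambda c_l}=e^{\lambda c_j}\big(1+\mathrm i\delta\phi+O(\phi^2)\big).$$

So, for large $N$, we have $z^n\hat y_j\in\mathcal D_k(\vartheta)$, where $\tau_k=n+c_j$.

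Now let $x=x_n^*+(q',v')$ with $|(q',v')|\le\chi|z|^n$. If $\chi$ is small enough, depending on $N$ but not on $n$ or $T$, then the planar part of $y_j=z^n\hat y_j+q'+c_jv'$ lies in $\mathcal D_k(2\vartheta)$. By (4.4), $\nabla G_T(y_j)=\phi^2e^{\lambda(n+c_j)}$. These $y_j$ therefore solve the stage equations in (4.5), and (i) follows.

(ii) By (4.6), the map $(u,u')\mapsto\Phi(\Phi(0,Bu),Bu')$ is the sum of the linear map

$$L(u,u')=\big(u+B^{s+1}(u+u'),\ u+u'\big)$$

and a map which vanishes at the origin and has Lipschitz constant $O(\phi)$. The map $L$ is invertible, with $\|L^{-1}\|$ bounded in terms of $K$. For large $N$, the contraction principle gives a preimage of $\hat x$ of norm at most $2\|L^{-1}\|\,|\hat x|$. □

## 5 Persistence of the Spiral

We now prove Lemma 3.3(ii). Fix $N$ so large that the results of section 4 hold and $|z|=1+2\eta$ with $\eta\in(0,1)$. The constants $C,C_0,C_1,C_2$ in this section depend only on $\mathcal T_*$, $K$, $d$ and the choices made in section 4.

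Put $x_n=r^{-1}(Q_n,hP_n)$ and $f(y)=r^{-1}h^2\nabla F(ry)$. Then (2.2) becomes

$$x_{n+1}=\tilde\Phi(x_n,\xi_n/r).$$

Here $\tilde\Phi$ is given by (4.5) with the tableau $\mathcal T(h)$, including the factors $u_1$ and $u_2$, with $f$ in place of $\nabla G_T$, and with the nearest root convention. Hypothesis (3.1) reads

$$|f(y)-\nabla G_T(y)|\le\varepsilon(1+|y|)\quad\text{for }|y|\le R_T .$$

The stage equations for $\tilde\Phi$ may have several solutions. The next lemma shows that this does no harm.

**Lemma 5.1** *There is $C_1$ such that, for all sufficiently small $\varepsilon$,*

$$|\tilde\Phi(x,\xi)-\Phi(x,\xi)|\le C_1\varepsilon t\qquad\text{whenever }\max\{1,|x|,|\xi|\}\le t\le R_T/C_1 .$$

**Proof** Write the stage equations for $\Phi$ and $\tilde\Phi$ as $y=\Gamma(y)$ and $y=\tilde\Gamma(y)$. The map $\Gamma$ has Lipschitz constant at most $1/2$. For some $C_0\ge1$,

$$|\Gamma(0)|\le C_0t,\qquad|\tilde\Gamma(y)-\Gamma(y)|\le C_0\varepsilon(t+|y|)\quad\text{for }|y|\le R_T .$$

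Take $C_1\ge4C_0+2$ and $\varepsilon\le1/(1+4C_0)$. Then $\tilde\Gamma$ maps the ball $|y|\le4C_0t$ into itself, and has a fixed point there by Brouwer's theorem. By Condition 2.2(iii), the solution $\tilde y$ that is actually used satisfies $|\tilde y|\le(4C_0+2)t\le R_T$.

If $y$ is the fixed point of $\Gamma$, then

$$|\tilde y-y|\le2|\tilde\Gamma(\tilde y)-\Gamma(\tilde y)|\le C\varepsilon t .$$

Substitution in the update formulae gives the result, after enlarging $C_1$. □

**Proof (Lemma 3.3)** Part (i) was proved in Lemma 4.2. For (ii), let

$$B^j=\operatorname{Cov}(\xi_n^j,\xi_n^0)\operatorname{Cov}(\xi_n^0)^{-1}.$$

Then $B^0=I$, and $\|B^j\|\le K^2$ by (2.3). The range of $B$ lies in the range of $\operatorname{Cov}(\xi_n)$, which is the support of $\xi_n$. Take $\xi_0^*,\xi_1^*$ from Lemma 4.3(ii). Let $C_2-1$ be a bound, independent of $T$ and $B$, for the norms of $\xi_0^*$, $\xi_1^*$, $\Phi(0,\xi_0^*)$ and $\hat x$. Set $R_T=C_1C_2|z|^T$.

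For large $r$, $X_0\in\mathcal C$ implies $|x_0|\le\varepsilon$. Consider the event

$$|\xi_0/r-\xi_0^*|\le\varepsilon,\qquad|\xi_1/r-\xi_1^*|\le\varepsilon,\qquad|\xi_{n+2}/r|\le\varepsilon|z|^n\quad\forall n\ge0. \tag{5.1}$$

We use the norm $\|(q,v)\|_*=\eta|q|+|v|$. It satisfies

$$\eta|x|\le\|x\|_*\le2|x|,\qquad\|Sx\|_*\le(1+\eta)\|x\|_* .$$

We claim that, if $\varepsilon$ is small enough, then on the event (5.1)

$$\|x_{n+2}-x_n^*\|_*\le\eta\chi|z|^n\qquad(0\le n\le T). \tag{5.2}$$

Apply Lemma 5.1 with $t=C_2$, together with the Lipschitz continuity of $\Phi$. This gives first $|x_1-\Phi(0,\xi_0^*)|\le C\varepsilon\le1$, and then $|x_2-\hat x|\le C\varepsilon$. So (5.2) holds for $n=0$ if $\varepsilon$ is small.

Suppose that it holds for some $n<T$. Then Lemma 4.3(i) applies to $x_{n+2}$, and Lemma 5.1 applies with $t=C_2|z|^n$. Therefore

$$\|x_{n+3}-x_{n+1}^*\|_*\le(1+\eta)\eta\chi|z|^n+C\varepsilon|z|^n\le\eta\chi|z|^{n+1},$$

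provided that $C\varepsilon\le\eta^2\chi$. This proves (5.2). The restrictions on $\varepsilon$ do not involve $T$, $r$, $h$ or the law of the noise, and we now fix $\varepsilon$. Since $|\hat q|\ge3/4$ and $\chi<1/4$, (5.2) implies

$$|Q_{n+2}|\ge\tfrac12r|z|^n\qquad(0\le n\le T). \tag{5.3}$$

It remains to bound the probability of (5.1). On its support, $\xi_n$ has a non-degenerate Gaussian density. The points $r\xi_0^*$ and $r\xi_1^*$ lie in that support and have norm at most $C_2r$. So, for $r\ge1$, each of the first two requirements has probability at least $e^{-C'r^2}$, where $C'$ depends on the law of the noise but not on $r$ or $T$.

By Chebyshev's inequality, the third requirement fails with probability at most

$$(\varepsilon r)^{-2}\,\mathbb E|\xi_0|^2\sum_{n\ge0}|z|^{-2n},$$

which is less than $1/2$ for large $r$. The three requirements are independent, and (3.2) follows. □

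**Remark** If the potential may depend on the method and on $h$, then its gradient can be globally Lipschitz. Take $\mathcal T_*=\mathcal T(0)$ and $T=\infty$. The maximum defining $g$ is locally finite, and everything above remains valid except the boundedness of $\nabla G_T$. For small $h$, the potential $\frac12|q|^2+h^{-2}r^2G_\infty(q/r)$ has bounded Hessian and satisfies (3.1) everywhere. For large $r$, the chain started at the origin then obeys (5.3) for all $n$ with positive probability. This is an analogue, for implicit methods, of the divergence in [15, Lemma 6.3(ii)]. □

## 6 Methods Which Attain the Barrier

Throughout this section $d\ge1$, Condition 2.1 holds, and

$$0<h\le\min\{1,\ 1/\gamma,\ \gamma/(4\kappa)\}. \tag{6.1}$$

In particular $\kappa h^2\le1/4$. Constants $C$ do not depend on $h$. We need two consequences of Condition 2.1:

$$F(y')-F(y)\le\langle\nabla F(y'),y'-y\rangle+\tfrac\kappa2|y'-y|^2,\qquad F(y)\ge\tfrac\beta4|y|^2-C. \tag{6.2}$$

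The first follows from part (ii), and the second by integrating part (i) along rays.

We use Harris' theorem in the following form [10, Theorem 1.2]. Suppose that a Markov kernel $\mathcal P$ and a function $V\ge1$ satisfy $\mathcal PV\le\varrho V+A$ with $\varrho<1$. Suppose also that, for some $R>2A/(1-\varrho)$, the measures $\mathcal P(x,\cdot)$ with $V(x)\le R$ all dominate a common non-zero measure. Then $\mathcal P$ has a unique invariant probability measure $\pi$, and there are $A'$ and $\varrho'<1$ such that

$$|\mathcal P^ng(x)-\pi(g)|\le A'(\varrho')^nV(x)\qquad\text{whenever }|g|\le V .$$

We call this conclusion geometric ergodicity. If $\mathcal P$ satisfies the Lyapunov inequality, it is enough to check the minorization for $\mathcal P^2$. Indeed the theorem then applies to $\mathcal P^2$, uniqueness gives $\pi\mathcal P=\pi$, and the Lyapunov inequality takes care of odd $n$.

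For each method we therefore prove that $\mathcal P^2$ is minorized on every compact set, and find a continuous $V\ge1$, with compact sublevel sets, such that

$$(1+a_0h)\,\mathcal PV\le V+Ch,\qquad a_0>0. \tag{6.3}$$

As in [15], $V$ is an energy plus a term coupling position and momentum.

### 6.1 The $\theta$-Method

**Theorem 6.1** *Let Condition 2.1 and (6.1) hold, and let $3/4\le\theta\le1$. Then (2.6) is uniquely solvable and geometrically ergodic. It satisfies (6.3) with $a_0$ and $C$ independent of $h$.*

**Proof** Write $Z=(y,v)$. The stage equations are

$$y=Q_n+\theta hv,\qquad P_n=(1+\theta\gamma h)v+\theta h\nabla F(Q_n+\theta hv).$$

The right side of the second equation has a symmetric derivative in $v$ which is at least $\frac34I$. So $v$ is unique and smooth in $X_n$. For fixed $Q_n$, the map $P_n\mapsto v$ is a Lipschitz diffeomorphism of $\mathbb R^d$.

*Minorization.* Given $X_0$, the point $Q_1$ is fixed, and $\Delta W_0\mapsto P_1\mapsto Q_2$ is a diffeomorphism. The increment $\Delta W_1$ translates $P_2$. Hence $(\Delta W_0,\Delta W_1)\mapsto X_2$ is a diffeomorphism of $\mathbb R^{2d}$ which depends smoothly on $X_0$. Thus $\mathcal P^2$ has a positive, jointly continuous density, and is minorized on compact sets.

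*Energy.* Put

$$\bar\theta=1-\theta\le\tfrac14,\qquad w=\sigma\Delta W_n,\qquad f=h(\gamma v+\nabla F(y)),\qquad\tilde p=P_n-f=v-\bar\theta f .$$

Primes denote the same quantities at step $n+1$, and $\mathbb E$ is conditional on $X_n$. With $\bar v=\theta v'+\bar\theta v$, the method gives

$$y'-y=h\bar v,\qquad\tilde p'=\tilde p+w-f',\qquad v'-v=w-\theta f'-\bar\theta f,\qquad\bar v=\tilde p+\theta w-\theta^2f'+\bar\theta^2f. \tag{6.4}$$

Define

$$H=F(y)+\tfrac12|\tilde p|^2+\tfrac12\bar\theta^2|f|^2 .$$

By (6.2),

$$F(y')-F(y)\le\langle f',\bar v\rangle-\gamma h\langle v',\bar v\rangle+\tfrac\kappa2h^2|\bar v|^2 .$$

Insert the last identity of (6.4) in $\langle f',\bar v\rangle$, and add the increments of the other two terms of $H$. Since $\frac12-\theta^2+\bar\theta^2=\frac32-2\theta$, we find

$$\begin{aligned}H'-H\le{}&\langle\tilde p-\bar\theta f,w\rangle+|w|^2-\tfrac12|w+\bar\theta(f'-f)|^2-(2\theta-\tfrac32)|f'|^2\\&-\gamma h\langle v',\bar v\rangle+\tfrac\kappa2h^2|\bar v|^2 .\end{aligned} \tag{6.5}$$

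The term in $|f'|^2$ is non-positive exactly when $\theta\ge3/4$. The vectors $y',v',f'$ are Lipschitz functions of $w$, so (6.5) also shows that all expectations below are finite.

We have

$$\langle v',\bar v\rangle\ge\tfrac58|v'|^2-\tfrac18|v|^2,\qquad\tfrac\kappa2h^2|\bar v|^2\le\tfrac18\gamma h(|v|^2+|v'|^2).$$

Therefore $H_1=H+\frac38\gamma h|v|^2$ satisfies

$$\mathbb EH_1'-H_1\le Ch-\tfrac18\gamma h\,\mathbb E(|v|^2+|v'|^2).$$

The third identity of (6.4) gives $|f'|\le\frac13|f|+\frac43|w+v-v'|$, and hence

$$|f'|^2-|f|^2\le-|f'|^2-\tfrac12|f|^2+22(|w|^2+|v|^2+|v'|^2).$$

Let $H_2=H_1+\frac{\gamma h}{352}|f|^2$ and $\mathcal R=|v|^2+|f|^2+|v'|^2+|f'|^2$. Combining the last two inequalities,

$$\mathbb EH_2'-H_2\le Ch-\tfrac{\gamma h}{704}\,\mathbb E\mathcal R . \tag{6.6}$$

*Coupling term.* For $J=\langle\tilde p,y\rangle$, (6.4) gives

$$J'-J=\langle w,y\rangle+h\langle\tilde p+w,\bar v\rangle-\gamma h\langle v',y'\rangle-h\langle\nabla F(y'),y'\rangle .$$

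By Condition 2.1(i) and Young's inequality,

$$\mathbb EJ'-J\le Ch(1+\mathbb E\mathcal R)-\tfrac12\beta h\,\mathbb E\big(F(y')+|y'|^2\big). \tag{6.7}$$

Take $V=C_0+H_2+\epsilon J$, with $\epsilon$ small and $C_0$ large, both independent of $h$. By (6.2) we can ensure that $V-1$ is bounded below by a positive multiple of $|y|^2+h|v|^2+h|f|^2$. Since $X_n=(y-\theta hv,\ v+\theta f)$, the sublevel sets of $V$ are compact. Also

$$V\le C(1+F(y)+|y|^2+|v|^2+|f|^2).$$

For small $\epsilon$, (6.6) and (6.7) now give $\mathbb EV'-V\le Ch-a_0h\,\mathbb EV'$, which is (6.3). □

Taking $s$ steps of length $h/s$ with $\theta=3/4$ gives an $s$-stage Runge–Kutta method with $b^Tc=\frac12+\frac1{4s}$. Together with Corollary 3.2 this proves the following.

**Corollary 6.2** *Let $d\ge2$. Say that a method satisfying Condition 2.2 preserves ergodicity if, for each $F$ satisfying Condition 2.1, it is geometrically ergodic at all sufficiently small time-steps.*

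(i) *For $0\le\theta\le1$, the $\theta$-method preserves ergodicity if and only if $\theta\ge3/4$.*

(ii) *Among $s$-stage Runge–Kutta methods which preserve ergodicity, the minimum of $b^Tc-\frac12$ is exactly $\frac1{4s}$.*

### 6.2 Arbitrary Nodes

Finally we show that the dependence of $\Lambda$ on the gaps is exact. Define a substep $(q,p)\mapsto(q',p')$ of length $t$ by

$$p_1=e^{-\gamma t/2}p,\qquad q'=q+tp_1-\tfrac12t^2\nabla F(q'),\qquad p_2=p_1-t\nabla F(q'),\qquad p'=e^{-\gamma t/2}p_2+w, \tag{6.8}$$

where $w$ is $\sigma$ times the Brownian increment over the substep. The middle two equations form a Newmark scheme. Contact forces are treated in this way in [12], and the resulting energy inequality is known in that setting [5].

**Theorem 6.3** *Let $\Delta_1,\dots,\Delta_m>0$ have sum one. The composition of substeps (6.8) of lengths $\Delta_1h,\dots,\Delta_mh$ is an $m$-stage method satisfying Condition 2.2, with these gaps and with $D=\Lambda$. Under Condition 2.1 and (6.1) it is uniquely solvable and geometrically ergodic.*

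**Proof** Take the successive positions $q'$ as the stages. The composition has the form (2.2), its noise satisfies (2.3), and its limiting tableau has

$$c_j=\Delta_1+\dots+\Delta_j,\qquad b_j=\Delta_j,\qquad\bar b_j=\tfrac12\Delta_j^2+\Delta_j(1-c_j).$$

Hence $D=\frac12\sum_j\Delta_j^2=\Lambda$.

The map $y\mapsto y+\frac12t^2\nabla F(y)$ is a diffeomorphism, which gives solvability. As in Theorem 6.1, two consecutive substeps have a positive, jointly continuous transition density. Composing with further substeps preserves a common lower bound, so $\mathcal P^2$ is minorized on compact sets.

Let $H=F(q)+\frac12|p|^2$. Since $q'-q=\frac t2(p_1+p_2)$, we have

$$\tfrac12|p_2|^2-\tfrac12|p_1|^2=-\langle\nabla F(q'),q'-q\rangle .$$

By (6.2) and (6.1), the middle part of (6.8) therefore increases $H$ by at most $\frac{\gamma t}{16}(|p_1|^2+|p_2|^2)$. The two damping factors decrease it by at least $\frac{\gamma t}4(|p_1|^2+|p_2|^2)$. Thus

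$$\mathbb EH'-H\le Ct-\tfrac18\gamma t\,(|p_1|^2+|p_2|^2).$$

For $J=\langle p,q\rangle$ we have

$$\begin{aligned}\mathbb EJ'-J&=\langle e^{-\gamma t/2}p_2-e^{\gamma t/2}p_1,\,q'\rangle+e^{\gamma t/2}\langle p_1,q'-q\rangle\\&\le-t\langle\nabla F(q'),q'\rangle+Ct(|p_1|+|p_2|)(|q'|+|p_1|)\\&\le Ct(1+|p_1|^2+|p_2|^2)-\tfrac12\beta t\,(F(q')+|q'|^2).\end{aligned}$$

Take $V=C_0+H+\epsilon J$, with $\epsilon$ small and $C_0$ large. By (6.2), $V\ge1$ and $V$ is comparable to $1+F(q)+|q|^2+|p|^2$. Since $\mathbb E|p'|^2\le|p_2|^2+C$, the two inequalities give

$$(1+a_0t)\,\mathbb EV'\le V+Ct .$$

The function $V$ does not depend on $t$, so these bounds can be composed over the substeps. This yields (6.3). □

**Remark** The inequality $D\ge\Lambda$ is necessary and is attained, but we do not claim that it is sufficient for every method of the form (2.2). The barrier concerns weak order over finite times, and does not address extra accuracy in particular equilibrium averages. It does not apply to methods outside (2.2), such as those with random nodes, adaptive steps, taming, discrete gradients or a Metropolis correction. Our construction needs a plane in which to rotate, and the case $d=1$ of Theorem 3.1 is left open. □
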